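\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\enc}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newenvironment{cproof}{\begin{proof}[Proof of Claim]\renewcommand{\qedsymbol}{$\Diamond$}}{\end{proof}}

\title{Optimizing over ideal clutters in the filter oracle model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{filter oracle} for a clutter over $n$ elements reports whether a given set contains a member. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el showed that deciding idealness takes $2^{\Omega(n)}$ calls to this oracle. We prove that optimizing over an ideal clutter is much easier than recognizing one: a minimum weight cover and an optimal fractional packing can be found deterministically in time $2^{O(\sqrt n)}$, up to a factor polynomial in the size of the weights. On an arbitrary clutter, the algorithm returns either such a pair or a short certificate of non-idealness. It rests on a sandwich theorem for all clutters. The covering number and the fractional packing number each require $2^{\Omega(n)}$ calls, yet a number between the two can be computed with $2^{O(\sqrt n)}$ calls. We show that the last bound is tight up to the constant in the exponent.
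\end{abstract}

\paragraph{Background}
Throughout, $V$ is a set of $n$ elements and $\cC$ is a \emph{clutter} over $V$, that is, a family of pairwise incomparable subsets of $V$, its \emph{members}. A \emph{cover} is a subset of $V$ that meets every member. The only clutter without a cover is $\{\emptyset\}$. The minimal covers form the \emph{blocker} $b(\cC)$, and $b(b(\cC))=\cC$~\cite{Edmonds70}. Write $x(X):=\sum_{u\in X}x_u$ and
\[
Q(\cC):=\{x\in\mathbb{R}^V_+ : x(C)\geq 1\ \ \forall C\in\cC\}.
\]
Given weights $w\in\mathbb{Q}^V_+$, of encoding length $\enc{w}$, let $\tau(\cC,w)$ be the minimum weight of a cover. A \emph{fractional packing} is a vector $\lambda\in\mathbb{R}^{\cC}_+$ with $\sum_C\lambda_C\chi_C\leq w$, and its \emph{value} is $\sum_C\lambda_C$. Let $\nu^*(\cC,w)$ be the maximum value of a fractional packing, and $\nu(\cC,w)$ that of an integral one. By LP duality,
\[
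\nu(\cC,w)\leq \nu^*(\cC,w)=\min\{w^\top x:x\in Q(\cC)\}\leq\tau(\cC,w).
\]
The clutter is \emph{ideal} if $Q(\cC)$ is integral, or equivalently, if $\nu^*(\cC,w)=\tau(\cC,w)$ for all $w$~\cite{Lehman79,Cornuejols94}.

The classical ideal clutters, such as those of $st$-paths, arborescences, $T$-joins and dijoins, are too large to list. What they have in common is a \emph{filter oracle}, which tells in one step whether a given $X\subseteq V$ contains a member. Seymour~\cite{Seymour90} derived from Lehman's theorem on minimally non-ideal clutters~\cite{Lehman90} that non-idealness has short certificates in this model. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{Abdi-filter} proved that, even so, recognizing ideal clutters takes $2^{n/2-1}$ oracle calls for even $n$.

Idealness is of interest because it yields a min-max relation, so it is natural to ask whether the two sides of that relation can be computed. For perfect graphs they can: Lov\'asz's theta function~\cite{Lovasz79} is sandwiched between the integral and the fractional optimum of every graph, and it is computable in polynomial time~\cite{GLS}. For ideal clutters the ellipsoid method alone goes in a circle. Finding a minimum weight cover reduces to finding a minimum weight member, which is the same problem for the blocker.

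The algorithms we know of all assume more, or compute less. Matsuoka~\cite{Matsuoka12} finds optimal fractional packings in ideal clutters, given minimization routines for the clutter and its blocker. McCormick~\cite{McCormick96} and Matuschke~\cite{Matuschke} treat abstract networks, with an oracle that also orders each member. Fractional packings of value two are studied in~\cite{Abdi-dyadic}. Ezra, Feldman, Molina and Schlesinger~\cite[Theorem 3.14]{Ezra26} find a minimum weight member from a filter oracle in time polynomial in $|\cC|$, which may be exponential in $n$. Closest in spirit is the work of Fiorini, Huynh and Weltge~\cite{Fiorini21}, which simplifies and extends that of Bienstock and Zuckerberg~\cite{Bienstock04}. It turns a monotone formula for the covers into a linear program, of comparable size, whose value lies between $\nu^*$ and $\tau$. That approach cannot reach all ideal clutters, because a counting argument shows that some of them need extended formulations of size $2^{\Omega(n)}$ (see~\cite{Rothvoss13} and~\cite[\S5.5]{Fiorini21}). To our knowledge, no algorithm with $2^{o(n)}$ oracle calls was known for general ideal clutters.

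\paragraph{The results}
We give such an algorithm. It does not need to be told that its input is ideal.

\begin{theorem}\label{main}
There is a deterministic algorithm that, given a clutter $\cC\neq\{\emptyset\}$ over $n$ elements via a filter oracle, and $w\in\mathbb{Q}^V_+$, runs in time $2^{O(\sqrt n)}\enc{w}^{O(1)}$ and outputs one of the following:
\begin{enumerate}[(i)]
\item a cover, and a fractional packing whose value is the weight of that cover, so both are optimal;
\item a certificate that $\cC$ is non-ideal, which has size polynomial in $n$ and can be checked in polynomial time with at most $4n$ oracle calls.
\end{enumerate}
In particular, the output is (i) whenever $\cC$ is ideal.
\end{theorem}

The main ingredient is a counterpart of Lov\'asz's sandwich theorem that holds for every clutter. For this problem we determine the complexity, up to the constant in the exponent.

\begin{theorem}\label{sandwich}
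\begin{enumerate}[(a)]
\item Given any clutter $\cC\neq\{\emptyset\}$ over $n$ elements via a filter oracle, and $w\in\mathbb{Q}^V_+$, one can find deterministically a point $x\in Q(\cC)$ such that
\[
\nu^*(\cC,w)\leq w^\top x\leq\tau(\cC,w),
\]
with $2^{O(\sqrt n)}$ oracle calls and in time $2^{O(\sqrt n)}\enc{w}^{O(1)}$.
\item Every randomized algorithm that outputs a number in $[\nu^*(\cC,\1),\tau(\cC,\1)]$ with probability at least $\frac23$ makes $2^{\Omega(\sqrt n)}$ oracle calls in the worst case. This holds even under the promise that $\nu(\cC,\1)=\tau(\cC,\1)$.
\end{enumerate}
\end{theorem}

By contrast, each end of the interval requires $2^{\Omega(n)}$ calls (Proposition~\ref{exponential}). Theorem~\ref{sandwich} is the first level of a hierarchy whose $r$th level has complexity $2^{\Theta(\sqrt{rn})}$ (Theorems~\ref{upper} and~\ref{lower}). The higher levels cover, for instance, all half-integral set covering polyhedra.

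The idea behind part (a) is as follows. Given a candidate point $x$, split $V$ into a light half and a heavy half according to the entries of $x$. If the light half has total mass below $\sqrt n$, then we can cut off $x$ and lose only the covers with few light elements. Otherwise every heavy entry is at least $1/\sqrt n$, so a member whose inequality is violated has few heavy elements. In both cases the sets that matter survive in one of about $4^{\sqrt n}$ much smaller minors, of $\cC$ or of $b(\cC)$, and we recurse. We use the ellipsoid method in the ``round-or-cut'' manner of Carr, Fleischer, Leung and Phillips~\cite{Carr00}.

\paragraph{Tools}
For disjoint $I,J\subseteq V$, the \emph{minor} $\cC\setminus I/J$ is the clutter over $V-(I\cup J)$ formed by the minimal sets among $C-J$, where $C\in\cC$ and $C\cap I=\emptyset$. We have $b(\cC\setminus I/J)=b(\cC)/I\setminus J$, and minors of ideal clutters are ideal~\cite{Seymour77}. The covers of $\cC/J$ are the covers of $\cC$ that avoid $J$. The covers of $\cC\setminus I$ are the sets $B\subseteq V-I$ for which $B\cup I$ is a cover of $\cC$.

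A set $X$ contains a member of $\cC\setminus I/J$ iff $X\cup J$ contains a member of $\cC$, and it contains a member of $b(\cC)$ iff $V-X$ contains no member of $\cC$. So one oracle call for $\cC$ answers one call for any minor of $\cC$ or of $b(\cC)$.

We need the ellipsoid method for a routine that is not the separation oracle of any fixed set.

\begin{lemma}\label{ellipsoid}
Consider a deterministic routine that, given a point of $\mathbb{Q}^V$, either halts the computation or returns an inequality of encoding length at most $\varphi$ that the point violates. In time polynomial in $n$ and $\varphi$, counting a call to the routine as one step, one can either make the routine halt or collect from it a system of inequalities with no solution.
\end{lemma}
\begin{proof}
By~\cite[Theorem 6.4.1]{GLS}, there is a deterministic algorithm, polynomial in $n$ and $\varphi$, that decides from a separation oracle whether a polyhedron defined by inequalities of encoding length at most $\varphi$ is empty. Run it with the routine as its oracle. As long as the routine does not halt, its answers are correct for the empty polyhedron. So unless it halts, the run ends in polynomial time with the verdict ``empty''. The same answers are correct for the polyhedron defined by the returned inequalities, so that polyhedron is empty.
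\end{proof}

To stop numbers from growing in the recursion, we use the decomposition of Frank and Tardos~\cite[\S3]{Frank87}. Given a nonzero $a\in\mathbb{Q}^m$ and an integer $N\geq2$, it finds in polynomial time nonzero integer vectors $v_1,\ldots,v_\ell$, with $\ell\leq m$ and $\|v_i\|_\infty\leq 2^{m^2+m}N^m$, such that $a=\sum_i\mu_iv_i$ for some $\mu>\0$ satisfying
\begin{equation}\label{decay}
N\|v_i\|_\infty\,\mu_i\leq\mu_{i-1}\qquad(i=2,\ldots,\ell).
\end{equation}
Part (a) below is theirs, and part (b) follows in the same way.

\begin{lemma}\label{rounding}
There is an increasing function $D(n)=2^{n^{O(1)}}$, with $D(n)\geq n!$, for which the following can be done in polynomial time. Call a point of $[0,1]^V$ \emph{short} if its entries have a common denominator that is at most $D(n)$.
\begin{enumerate}[(a)]
\item Given $w\in\mathbb{Q}^V_+$ and $N\geq 2$, find $\bar w\in\mathbb{Z}^V_+$, of encoding length polynomial in $n$ and $\log N$, such that $g^\top w$ and $g^\top\bar w$ have the same sign for all $g\in\mathbb{Z}^V$ with $\|g\|_1<N$.
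\item Given $w\in\mathbb{Q}^V_+$ and a rational $x\in[0,1]^V$, find a short $x'$ with $w^\top x'\leq w^\top x$ that satisfies every inequality $g^\top\xi\geq j$ satisfied by $x$, where $g,j$ are integral and $\|g\|_1+|j|<(n+1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a decomposition as above, an integer vector $g$ with $\|g\|_1<N$, and any $\mu\geq\0$ satisfying \eqref{decay}. Suppose that $h$ is the first index with $g^\top v_h\neq0$. By \eqref{decay}, $\mu_{h+i}\|v_{h+i}\|_\infty\leq\mu_hN^{-i}$ for $i\geq1$. Hence
\[
\sum_{i>h}\mu_i\,|g^\top v_i|\leq (N-1)\,\mu_h\sum_{i=1}^{\ell-h}N^{-i}\leq\mu_h,
\]
and the last inequality is strict if $\mu_h>0$. So $g^\top\sum_i\mu_iv_i$ has the sign of $g^\top v_h$ if $\mu_h>0$, and is zero if $\mu_h=0$. If there is no such $h$, it is zero for every $\mu$.

For (a) we may assume $w\neq\0$. Decompose $w$, and let $\bar w:=\sum_iM^{\ell-i}v_i$, where $M:=N\max_i\|v_i\|_\infty$.

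For (b), decompose $(x,1)$ with $N:=(n+1)^2$. Minimize $w^\top x'$ over all $\mu\geq\0$ that satisfy \eqref{decay} and for which $\sum_i\mu_iv_i$ has the form $(x',1)$. By the first paragraph, every such $x'$ satisfies the required inequalities, among which are $\0\leq\xi\leq\1$. The point $x$ is one of them, so this linear program has an optimal vertex of value at most $w^\top x$. Its constraints have encoding length polynomial in $n$, so Cramer's rule bounds the denominator.
\end{proof}

\paragraph{The algorithm}
It takes no more work to treat the whole hierarchy. For integers $p,q\geq1$, let
\begin{align*}
Z_q(\cC)&:=\{z\in Q(\cC)\cap[0,1]^V: jz\text{ is integral for some }j\in\{1,\ldots,q\}\},\\
P_p(\cC)&:=\{x\in[0,1]^V: y^\top x\geq1\ \ \forall y\in Z_p(b(\cC))\}.
\end{align*}
Thus $Z_1(\cC)$ consists of the incidence vectors of covers, and $P_1(\cC)=Q(\cC)\cap[0,1]^V$. In general, $P_p(\cC)$ is the part of $[0,1]^V$ cut out by all the inequalities $g^\top x\geq j$, with $g\in\mathbb{Z}^V_+$ and $j\in\{1,\ldots,p\}$, that every cover satisfies.

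We always assume that $\min\{p,q\}=1$, which implies $Z_q(\cC)\subseteq P_p(\cC)$. A \emph{$(p,q)$-solution} for $(\cC,w)$ is a point $x\in P_p(\cC)$ such that $w^\top x\leq w^\top z$ for all $z\in Z_q(\cC)$. Theorem~\ref{sandwich}(a) is the case $p=q=1$ of the next result, and that case is all that Theorem~\ref{main} needs.

\begin{theorem}\label{upper}
Let $p,q\leq n$ with $\min\{p,q\}=1$. Given $\cC\neq\{\emptyset\}$ via a filter oracle, and $w\in\mathbb{Q}^V_+$, one can find a $(p,q)$-solution deterministically, with $2^{O(\sqrt{pqn})}$ oracle calls and in time $2^{O(\sqrt{pqn})}\enc{w}^{O(1)}$.
\end{theorem}
\begin{proof}
Let $r:=pq$. The algorithm calls itself on minors of $\cC$ and $b(\cC)$, with $p,q$ possibly interchanged, so $r$ stays fixed while $n$ decreases. Every call returns a short point.

If $n<500r$, query all subsets of $V$. Return a minimum weight cover if $q=1$, and an optimal vertex of $P_1(\cC)$ otherwise. Both are short, as $D(n)\geq n!$.

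Assume from now on that $n\geq500r$. Apply Lemma~\ref{rounding}(a) with $N:=n^2D(n)+1$. If $x$ is short and $z\in Z_q(\cC)$, then some positive multiple of $z-x$ is an integer vector of $\ell_1$-norm less than $N$. So a short $(p,q)$-solution for $\bar w$ is also one for $w$. We may therefore assume that $w$ is integral and $\enc{w}=n^{O(1)}$.

Let $k:=\lceil\sqrt{rn}\,\rceil$, and note that $k\leq\frac{n}{22}+1$. A vector is \emph{sparse on} $U\subseteq V$ if it has at most $k$ nonzero entries in $U$.

\begin{claim}\label{sparse}
Let $(\cD,p',q')$ be $(\cC,p,q)$ or $(b(\cC),q,p)$. Let $c\in\mathbb{Q}^V_+$, and let $U\subseteq V$ with $|U|\geq\frac{n-1}{2}$. With at most $4^k$ recursive calls, each on at most $\frac{4n}{5}$ elements, we can compute a list of short points of $P_{p'}(\cD)$ with the following property: for every $z\in Z_{q'}(\cD)$ that is sparse on $U$, some $x'$ in the list has $c^\top x'\leq c^\top z$.
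\end{claim}
\begin{cproof}
Partition $U$ into $2k$ blocks, each of size at least $\lfloor|U|/2k\rfloor$. There are at most $4^k$ sets $J$ that are unions of $k$ blocks. Since $n\geq500$, each has
\[
|J|\geq\tfrac{|U|}{2}-k\geq\tfrac{n-1}{4}-\tfrac{n}{22}-1\geq\tfrac n5.
\]
For each such $J$ with $\cD/J\neq\{\emptyset\}$, which takes one oracle call to check, compute a $(p',q')$-solution for $\cD/J$ and the restriction of $c$. Extend it by zeros on $J$, and add it to the list. The extended point lies in $P_{p'}(\cD)$, because every $y\in Z_{p'}(b(\cD))$ restricts to a point of $Z_{p'}(b(\cD/J))$.

If $z\in Z_{q'}(\cD)$ is sparse on $U$, then it vanishes on one of the sets $J$, and so it restricts to a point of $Z_{q'}(\cD/J)$. In particular $\cD/J\neq\{\emptyset\}$, and the point computed for $J$ is as required.
\end{cproof}

\begin{claim}\label{threshold}
Let $t\in[0,w(V)]$ be a multiple of $1/q!$. With $n^{O(1)}$ applications of Claim~\ref{sparse}, we can either find a point of $P_p(\cC)$ of weight at most $t$, or conclude that $w^\top z>t$ for all $z\in Z_q(\cC)$.
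\end{claim}
\begin{cproof}
Let $Z:=\{z\in Z_q(\cC):w^\top z\leq t\}$. We describe a routine that, given $x\in\mathbb{Q}^V$, either halts with a point of $P_p(\cC)$ of weight at most $t$, or returns an inequality that is valid for $Z$ and violated by $x$.

If $x$ violates one of the inequalities $\0\leq\xi\leq\1$ and $w^\top\xi\leq t$, return it. Otherwise, let $L$ consist of $\lceil n/2\rceil$ elements on which $x$ is smallest, and let $H:=V-L$.

\emph{Case 1: $x(L)<k/q$.} Apply Claim~\ref{sparse} to $(\cC,p,q)$ with $c=w$ and $U=L$. If a point in the list has weight at most $t$, halt with that point. If not, then no point of $Z$ is sparse on $L$. The nonzero entries of a point of $Z$ are at least $1/q$, so $\xi(L)\geq k/q$ is valid for $Z$. Return this inequality.

\emph{Case 2: $x(L)\geq k/q$.} Then $x_u\geq k/(qn)$ for every $u\in H$. Apply Claim~\ref{sparse} to $(b(\cC),q,p)$ with $c=x$ and $U=H$. Every $y'$ in the list belongs to $P_q(b(\cC))$, which means that $y'^\top\xi\geq1$ is valid for $Z_q(\cC)$. If $x$ violates one of these inequalities, return it. If not, halt with $x$. To see that $x\in P_p(\cC)$, take $y\in Z_p(b(\cC))$. If $y$ is sparse on $H$, then $y^\top x\geq y'^\top x\geq1$ for some $y'$ in the list. If $y$ is not sparse on $H$, then
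\[
y^\top x\geq k\cdot\frac1p\cdot\frac{k}{qn}\geq1.
\]

As $q\leq n$ and the listed points are short, every returned inequality has encoding length $n^{O(1)}$. Now apply Lemma~\ref{ellipsoid}. If the routine never halts, then a system that is valid for $Z$ has no solution, so $Z=\emptyset$.
\end{cproof}

Let $\theta:=\min\{w^\top z:z\in Z_q(\cC)\}$, which is a multiple of $1/q!$. We maintain two multiples $t_0<t_1$ of $1/q!$ such that $t_0<\theta$, together with a point of $P_p(\cC)$ of weight at most $t_1$. Initially $t_0=-1/q!$ and $t_1=w(V)$, and the point is $\1$. Bisecting with Claim~\ref{threshold}, we reach $t_1=t_0+1/q!\leq\theta$ after $n^{O(1)}$ steps. Our point is then a $(p,q)$-solution. Since $p\leq n$, the polytope $P_p(\cC)$ is defined by inequalities of the kind that Lemma~\ref{rounding}(b) preserves. So that lemma turns the point into a short $(p,q)$-solution, which we return.

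It remains to bound the running time. A call on $n$ elements makes at most $n^{O(1)}4^{\sqrt{rn}}$ recursive calls. Each is on at most $\frac{4n}5$ elements and has weights of encoding length $n^{O(1)}$. The recursion has depth $O(\log n)$, and $\sum_{i\geq0}\sqrt{(4/5)^i\,rn}=O(\sqrt{rn})$. So the total number of calls is $2^{O(\sqrt{rn}+\log^2n)}=2^{O(\sqrt{rn})}$. A call at the bottom of the recursion costs $2^{O(r)}$ times a polynomial, and $r\leq\sqrt{rn}$ for the original $n$. The original weights are read only by the top call.
\end{proof}

Theorem~\ref{upper} gives exact answers beyond the ideal case. If the vertices of $Q(\cC)$ are $\frac1q$-integral, then a $(1,q)$-solution is optimal for $\min\{w^\top x:x\in Q(\cC)\}$. If the integer hull of $Q(\cC)$ is described by inequalities with nonnegative integer coefficients and right-hand sides at most $p$, then a $(p,1)$-solution has weight $\tau(\cC,w)$. The time is subexponential as long as $pq=o(n)$.

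\paragraph{Ideal clutters}
For an ideal clutter, Theorem~\ref{sandwich}(a) already gives the optimal value. We now extract the solutions, and a certificate when that fails.

A \emph{violation} for a clutter $\cM$ is a pair $x\in Q(\cM)$, $y\in Q(b(\cM))$ with $x^\top y<1$. An ideal clutter has none, because $x$ would dominate a convex combination of covers, each of $y$-weight at least $1$. This is one direction of Lehman's width-length theorem~\cite{Lehman79}. Swapping $x$ and $y$ turns a violation for $\cM$ into one for $b(\cM)$. We use the following observation twice:
\begin{equation}\label{gap}
\text{if $x\in Q(\cM)$ and $w^\top x<t\leq\tau(\cM,w)$, then $(x,w/t)$ is a violation for $\cM$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
A \emph{sandwich call} is a call to the algorithm of Theorem~\ref{sandwich}(a). In the two claims below, $\cM\neq\{\emptyset\}$ is a minor of $\cC$ or of $b(\cC)$, and $w$ is any nonnegative rational weight vector on its ground set.

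\begin{claim}\label{cover}
With $O(n)$ sandwich calls, we can find a minimum weight cover of $\cM$, or a violation for a minor of $\cM$.
\end{claim}
\begin{cproof}
One call gives $x\in Q(\cM)$ with $w^\top x\leq\tau(\cM,w)$. So it suffices to show how to obtain, from any $x\in Q(\cM)$, either a cover of weight at most $w^\top x$ or a violation for a minor.

If the ground set is empty, then $\cM=\emptyset$ and the empty cover will do. Otherwise pick an element $e$. Make a sandwich call on $\cM\setminus e$, and extend the result by $x^1_e:=1$ to a point $x^1$. If $\cM/e\neq\{\emptyset\}$, make a sandwich call on $\cM/e$ too, and extend the result by $x^0_e:=0$ to a point $x^0$. Let $t$ be the least weight of these one or two points. Every cover containing $e$ has weight at least $w^\top x^1$, and every cover avoiding $e$ has weight at least $w^\top x^0$. Hence $t\leq\tau(\cM,w)$.

If $w^\top x<t$, then \eqref{gap} gives a violation. Otherwise, recurse on the minor that attains $t$, with the point computed for it. If a cover comes back, add $e$ to it when that minor is $\cM\setminus e$. The result is a cover of $\cM$ of weight at most $t\leq w^\top x$.
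\end{cproof}

\begin{claim}\label{pair}
With a number of sandwich calls polynomial in $n$ and $\enc{w}$, we can find either a violation for a minor of $\cM$, or a cover of $\cM$ together with a fractional packing of the same value that uses at most $n$ members.
\end{claim}
\begin{cproof}
This is trivial if $\cM=\emptyset$, so assume otherwise. We stop as soon as Claim~\ref{cover} produces a violation. First find a minimum weight cover of $\cM$.

For $x\geq\0$, Claim~\ref{cover} applied to $b(\cM)$ with weights $x$ gives a set of minimum $x$-weight that contains a member of $\cM$. With at most $n$ oracle calls we shrink it to a member. This is a separation oracle for $Q(\cM)$. From such an oracle, the ellipsoid method finds in polynomial time an optimal solution $x^*$ of $\min\{w^\top x:x\in Q(\cM)\}$, and a basic optimal dual solution supported on inequalities returned by the oracle~\cite[Theorem 6.4.9 and Lemma 6.5.15]{GLS}. The latter is a fractional packing of value $w^\top x^*$ that uses at most $n$ members. If $w^\top x^*=\tau(\cM,w)$ we are done, and otherwise \eqref{gap} gives a violation.
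\end{cproof}

Apply Claim~\ref{pair} to $(\cC,w)$. Unless this gives output (i), we hold a violation $(x,y)$ for a minor $\cM$ of $\cC$. Both $Q(\cM)$ and $Q(b(\cM))$ are nonempty, so neither clutter is $\{\emptyset\}$, and hence the ground set of $\cM$ contains an element $e$. Truncate the entries of $x$ and $y$ at $1$. Apply Lemma~\ref{rounding}(b) to $x$ with weights $y$, and then to $y$ with the new $x$ as weights. The pair is still a violation, and both points are now short.

As $y\in Q(b(\cM))$ and $x\in Q(\cM)$, we have
\begin{equation}\label{four}
\begin{aligned}
\tau(\cM/e,y)&\geq1, &\qquad \tau(\cM\setminus e,y)&\geq1-y_e,\\
\tau(b(\cM)/e,x)&\geq1, & \tau(b(\cM)\setminus e,x)&\geq1-x_e,
\end{aligned}
\end{equation}
where the weights are restricted to the ground set of the minor, and $\tau(\{\emptyset\},\cdot):=\infty$. Apply Claim~\ref{pair} to these four instances. For an instance whose clutter is $\{\emptyset\}$, take instead the packing with $\lambda_\emptyset=1$. If a violation appears, it yields one for a proper minor of $\cM$, and we start again from there. This happens at most $n$ times.

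In the end we obtain four fractional packings whose values are at least the right-hand sides in \eqref{four}. The certificate consists of the sets $I,J$ that define $\cM$, the element $e$, the points $x,y$, and these packings. The verifier checks that $x,y\geq\0$ and $x^\top y<1$, and checks the capacities and values of the packings. With one oracle call per set, it also checks that each of the at most $4n$ sets used contains a member of the appropriate minor. By weak duality, these checks prove \eqref{four}. Conversely, \eqref{four} implies $y\in Q(b(\cM))$ and $x\in Q(\cM)$, as one sees by treating separately the sets that contain $e$ and those that do not. So $(x,y)$ is a violation, $\cM$ is non-ideal, and therefore so is $\cC$.

In total we have made a number of sandwich calls polynomial in $n$ and $\enc{w}$, all with weights of polynomial encoding length.
\end{proof}

If $\nu^*(\cC,w)<\tau(\cC,w)$, then the output must be (ii). So every non-ideal clutter has such a certificate, and we recover Seymour's result~\cite{Seymour90} without using the structure of minimally non-ideal clutters. This also locates the obstacle found in~\cite{Abdi-filter}. Exponential time is needed only to find weights with a gap, not to turn them into a proof of non-idealness.

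\paragraph{The lower bounds}
We now show that Theorem~\ref{upper} is tight. We hide random sets behind an oracle that looks like a cardinality threshold, a method familiar from other oracle lower bounds such as~\cite{Svitkina11}. Here a cover and a packing are hidden at the same time. The case $p=q=1$ is Theorem~\ref{sandwich}(b).

\begin{theorem}\label{lower}
Let $\min\{p,q\}=1$ and $pq\leq n/25$. Consider a randomized algorithm that, with probability at least $\frac23$, outputs a number between $\min\{\1^\top x:x\in P_p(\cC)\}$ and $\min\{\1^\top z:z\in Z_q(\cC)\}$. In the worst case it makes $2^{\Omega(\sqrt{pqn})}$ oracle calls. For $p=q=1$, this holds even on clutters with $\nu(\cC,\1)=\tau(\cC,\1)$.
\end{theorem}
\begin{proof}
Let $r:=pq$, $h:=\lfloor\sqrt{n/r}\rfloor-1$ and $s:=rh$. Then $h\geq4$, $(h+1)s\leq n$ and $s\geq\frac35\sqrt{rn}$. For $m\in\{h,h+1\}$ we define a random clutter $\cC_m$. Choose uniformly at random disjoint sets $R_1,\ldots,R_m\subseteq V$ of size $s$, and a set $B$ consisting of $r$ elements from each $R_i$. Call $X\subseteq V$ \emph{good} if
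\[
|X\cap R_i|>s-p\ \text{ for some $i$},\qquad\text{or}\qquad |X|>\tfrac n2\ \text{ and }\ |X\cap B|\geq q.
\]
Supersets of good sets are good. Let $\cC_m$ be the clutter of minimal good sets.

Since $r-(p-1)=q$, every good set has at least $q$ elements in $B$. So $\frac1q\chi_B$ is a point of $Z_q(\cC_m)$, of weight $pm$. The complement of a cover is not good, so every cover has at least $p$ elements in each $R_i$. Hence $\frac1p\chi_{R_i}\in Z_p(b(\cC_m))$, and every point of $P_p(\cC_m)$ has weight at least $pm$. The only correct output for $\cC_m$ is therefore $pm$. If $p=q=1$, then the $R_i$ are $m$ disjoint good sets and $B$ is a cover of size $m$, so $\nu(\cC_m,\1)=\tau(\cC_m,\1)$.

Let the \emph{majority oracle} answer yes exactly when $|X|>n/2$. Fix $X\subseteq V$. If $|X|\leq n/2$, the oracle for $\cC_m$ disagrees with the majority oracle only if $|X\cap R_i|>s-p\geq\frac34s$ for some $i$. If $|X|>n/2$, it disagrees only if $|X\cap B|<q\leq\frac14|B|$. Each of $R_1,\ldots,R_m,B$ is uniformly distributed among the sets of its size, and that size is at least $s$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding63}, the two oracles disagree on $X$ with probability at most $\varepsilon:=(h+1)e^{-s/8}$.

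Suppose the algorithm makes at most $T$ calls. Run it against the majority oracle, aborting if it attempts more. For some $m\in\{h,h+1\}$, this run outputs $pm$ with probability at most $\frac12$. Its queries are independent of $\cC_m$, so the run on $\cC_m$ with the same random bits differs from it with probability at most $T\varepsilon$. Thus $\frac23\leq\frac12+T\varepsilon$, and $T\geq e^{s/8}/(6(h+1))=2^{\Omega(\sqrt{rn})}$.
\end{proof}

Finally, we record why the theorems are stated as they are. Neither end of the sandwich can be computed in subexponential time, and the fractional packing in Theorem~\ref{main} cannot be replaced by an optimal integral one. Part (a) below is a standard adversary argument, and part (b) uses cuboids as in~\cite{Abdi-filter}.

\begin{proposition}\label{exponential}
Let $n=2m$ with $m\geq3$ odd. In the worst case, a deterministic algorithm makes
\begin{enumerate}[(a)]
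\item at least $\binom{2m}{m}$ oracle calls to compute $\tau(\cC,\1)$, and as many to compute $\nu^*(\cC,\1)$;
\item at least $2^{m-1}$ oracle calls to compute $\nu(\cC,\1)$, even if $\cC$ is promised to be ideal.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\cC_0$ consist of all $(m+1)$-subsets of $V$. For an $m$-subset $A$, let $\cC_A$ consist of $A$ and the $(m+1)$-subsets that do not contain $A$. The oracles for $\cC_0$ and $\cC_A$ differ only on $A$, and those for their blockers differ only on $V-A$. We have $\tau(b(\cC_0),\1)=m+1$ and $\tau(b(\cC_A),\1)=m$. Moreover, $\frac1{m+1}\1$ is the unique minimizer of $\1^\top x$ over $Q(\cC_0)$, and it is not in $Q(\cC_A)\subseteq Q(\cC_0)$. So $\nu^*(\cC_A,\1)>\nu^*(\cC_0,\1)$. In both problems, every $A$ must be ruled out by a call of its own.

(b) Let $V=\{u_1,v_1,\ldots,u_m,v_m\}$. For $a\in\{0,1\}^m$, let $C(a):=\{u_i:a_i=0\}\cup\{v_i:a_i=1\}$. The \emph{cuboid} $\{C(a):a\in S\}$ is ideal whenever no two points outside $S$ differ in exactly one coordinate~\cite{Cornuejols16,Abdi-cuboids}. Let $S$ be the set of points with an even number of ones, and let $a\notin S$. The cuboids of $S$ and of $S\cup\{a\}$ are both ideal. As $m$ is odd, the first has no two disjoint members, while the second has the disjoint members $C(a)$ and $C(\1-a)$. Every proper superset of $C(a)$ contains a member of the first cuboid, so the two oracles differ only on $C(a)$. There are $2^{m-1}$ choices of $a$.
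\end{proof}

We do not know whether Theorem~\ref{main} can be improved to polynomial time. The clutters in the proof of Theorem~\ref{lower} are not ideal for large $n$, so that theorem gives no lower bound for ideal clutters. It does show that clutters have no polynomial-time analogue of the theta function in the filter oracle model. An algorithm for ideal clutters with $2^{o(\sqrt n)}$ calls would have to use more than the equality $\nu^*(\cC,w)=\tau(\cC,w)$ for the given weights.

\end{document}
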